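# How Long Does the Markov Chain Marginal Bootstrap Follow the Gibbs Sampler?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Liu, and Wei (2007) noted that each fixed iteration of the Markov chain marginal bootstrap (MCMB) approximates a Gibbs iteration for their estimating function-based density. They left open whether the two chains agree in long runs. We answer this question for uncensored median regression with a fixed number of parameters, iid errors with a Lipschitz density positive at 0, leverages of order $1/n$, and chain lengths polynomial in the sample size $n$. However collinear the covariates are, the chains can be coupled for $n$ iterations, up to a logarithmic factor. The same holds for longer runs if the condition number $\kappa$ of the design is below $n$ by such a factor. Two examples show that the order $n$ cannot be improved. In the first, with $\kappa\gg n\log^2n$ and the midpoint rule for tied roots, the coverage of the MCMB interval tends to 0, even in runs long enough for the Gibbs interval to be correct. In the second, normal variables replace the bootstrap sums, and for $n^{1/2+\eta}\le\kappa\le n\log n$ the long-run MCMB mean is displaced by order $(\kappa/n)^{1/2}$ standard errors.

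KEY WORDS: Alternating projections; Bootstrap; Collinearity; Coupling; Gibbs sampler; Median regression.

## 1. INTRODUCTION

When an estimating function is not smooth, the covariance matrix of its root is commonly estimated by simulation. Consider the median regression model $Y_i=V_i'\theta_0+\epsilon_i$, $i=1,\dots,n$, with nonrandom $V_i\in\mathbb R^p$. Let $M=n^{-1}\sum V_iV_i'$ be nonsingular, let $\hat\theta$ be a least absolute deviation estimate, and put $\psi_i(\theta)=V_i\,\mathrm{sgn}(V_i'\theta-Y_i)$. Tian, Liu, and Wei (2007), and earlier Chernozhukov and Hong (2003), proposed sampling from a density that here takes the form

$$
\pi(\theta)\propto\exp\Big\{-\frac1{2n}\Big(\sum\psi_i(\theta)\Big)'M^{-1}\Big(\sum\psi_i(\theta)\Big)\Big\},\qquad\theta\in\Omega,\tag{1}
$$

where $\Omega$ is a neighborhood of a consistent estimate.

The MCMB of He and Hu (2002) uses no target density. It starts at $\hat\theta$, and in each iteration it updates $\theta_1,\dots,\theta_p$ in turn. The new $\theta_j$ solves

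$$
\sum_i\psi_{ij}(\theta)=\sum_iz_{ij}^*,\tag{2}
$$

where the $z_i^*$ are a fresh bootstrap sample from the centered $\psi_i(\hat\theta)$. The left side is nondecreasing in $\theta_j$, and a root is a point at which its one-sided limits enclose the right side. If there is no root, $\theta_j$ is left unchanged. We also consider the *normal version*, in which the right side is drawn from $N(0,\sum_iV_{ij}^2)$.

Tian et al. (2007, sec. 5) observed that such an update approximates a draw from a conditional distribution of (1). Because the errors might accumulate, they left the long-run equivalence of the MCMB and the Gibbs sampler open. Following He and Hu, they recommended a moderate number of iterations.

In this article we find how far the equivalence extends. The error of one update is of order $n^{-1/4}$ standard errors, which suggests trouble after about $n^{1/4}$ iterations. We show that the leading errors cancel, so that the chains stay together for nearly $n$ iterations, uniformly over the collinearity of the design. We then give two examples in which they separate within $n$ times a power of $\log n$ iterations.

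Several authors have studied inexact Markov chains. Liu, Gelman, Hill, Su, and Kropko (2014) coupled iterative imputation with a Gibbs sampler under a mixing rate that does not deteriorate with $n$. The bounds of Johndrow and Mattingly (2017) and Rudolf and Schweizer (2018) multiply the one-step error by a relaxation time. Bounds of this form would stop at $n^{1/4}$ here. Recently, Lin, Liu, and Smith (2023) and Lin, Smith, and Zhao (2026) replaced the relaxation time by roughly its square root for certain graphical models. Even a gain of that size would reach only $n^{1/2}$ in our problem. Kocherginsky, He, and Mu (2005) standardized the design to reduce the autocorrelation of the MCMB, a proposal to which we return in Section 4.

## 2. INFERENCES FOR $\theta_0$ VIA LONG CHAINS

The design may change with $n$, but $p$ is fixed. We assume the following.

**(C1)** The $\epsilon_i$ are iid with median 0 and a Lipschitz density $f$, with $f(0)>0$.

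**(C2)** $\max_iV_i'M^{-1}V_i\le C_0$ for a constant $C_0$.

Condition (C2) is unaffected by linear transformations of the covariates, so it does not restrict collinearity. Let $1/\kappa$ be the smallest eigenvalue of the matrix with entries $M_{jl}/(M_{jj}M_{ll})^{1/2}$. The condition number of this matrix lies between $\kappa$ and $p\kappa$.

Put $L=\log n$ and $\Omega=\{\theta:|M^{1/2}(\theta-\hat\theta)|\le c_n\}$, where $c_n\to0$ and $n^{1/2}c_n/L\to\infty$. The Gibbs sampler for (1) starts at $\hat\theta$ and visits the coordinates in the same order as the MCMB. The number of iterations satisfies $K\le n^r$, where $r\ge1$ is fixed but arbitrary.

Choose $G$ with $G'G=M$, write $V_i=G'x_i$, and use the standardized parameter

$$
u=2f(0)n^{1/2}G(\theta-\hat\theta).
$$

On this scale the position of $\theta_0$ is asymptotically $N(0,I_p)$. A chain therefore gives correct Wald intervals if its sample covariance matrix tends to $I_p$.

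Let $u^{\rm M}_{(k)}$ and $u^{\rm G}_{(k)}$ be the MCMB and Gibbs states after $k$ iterations. In Theorem A.1 we couple them so that, with probability tending to 1,

$$
\max_{k\le K}\big|u^{\rm M}_{(k)}-u^{\rm G}_{(k)}\big|\le\Delta_n=L^C\Big[n^{-1/4}+\Big\{\frac{\min(K,\kappa)}{n}\Big\}^{1/2}\Big],\tag{3}
$$

provided that $\Delta_n\le1$. The constant $C$ depends on the design only through $p$ and $C_0$. The result covers both versions of the MCMB and every rule for choosing among roots.

Two conclusions follow. First, the chains agree for $n/L^{2C+1}$ iterations, whatever the value of $\kappa$. Second, if $\kappa\le n/L^{2C+1}$, then they agree for all polynomial lengths, and the MCMB intervals are correct once $K/\kappa\to\infty$.

The Gibbs sampler does not need $\kappa$ to be below $n$. By Theorem A.2, its intervals are correct whenever $\kappa L^6\le K\le n^r$.

To see why (3) holds, note that the leading error of an update is the component, along the update direction, of a single vector field of size $n^{-1/4}$. The same field serves for all $p$ directions. If it were constant, the propagated errors would telescope, and we show that they nearly do so in general. What can accumulate is a second-order error of size $n^{-1/2}$.

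## 3. EXAMPLES

We use two examples to show that the second-order error does accumulate. The first concerns the variance estimate, and the second concerns the center of the chain.

For the first example, let $n$ be a multiple of 4 and take

$$
V_i=(1,\ 1+\lambda w_i)',\tag{4}
$$

where half of the $w_i$ equal 1, the rest equal $-1$, and $0<\lambda\to0$. This is a two-sample comparison with an uncentered group label, and $\kappa\sim2/\lambda^2$. We use bootstrap sums in (2). Whenever a group median or a root of (2) is not unique, we take the midpoint of the interval of solutions.

Let $v$ be the standardized slope. Theorem A.3 shows that if $\kappa/(nL^2)\to\infty$, then the MCMB satisfies

$$
K^{-1}\sum_{k\le K}v_{(k)}^2\to0\quad\text{in probability}.\tag{5}
$$

The correct limit is 1, and the coverage of the MCMB interval for the slope tends to 0. For instance, with $\kappa=nL^3$ and $K\ge nL^9$, the Gibbs interval has nominal coverage in the limit, whereas the MCMB interval has coverage 0.

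The reason is that the two equations in (2) are almost identical. Their difference decides only which end of a gap between adjacent residuals is selected. This pulls $v$ toward 0 at rate $\lambda n^{-1/2}$, which overwhelms the correct rate $\lambda^2$.

One might attribute this failure to the integer values of the bootstrap sums. For the second example we therefore use the normal version, for which tied roots have probability 0. Take three groups of size $n/3$, with

$$
V_i=(1,0,1)',\qquad(0,1,1)',\qquad(0,0,\lambda)',\tag{6}
$$

respectively, so that $\kappa\sim4/\lambda^2$. Let $v$ be the standardized $\theta_3$, and let $\bar v$ be its average along the chain. Suppose that $n^{1/2+\eta}\le\kappa\le nL$ for some $\eta>0$, and that $nL^8\le K\le n^r$. Theorem A.4 shows that

$$
(n/\kappa)^{1/2}\,\bar v^{\rm M}\Rightarrow Q,\qquad(n/\kappa)^{1/2}\,\bar v^{\rm G}\to0\ \text{ in probability},\tag{7}
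$$

where $Q$ is a quadratic functional of two Brownian motions and has no atoms.

Thus no coupling can improve the order $(\kappa/n)^{1/2}$ in (3). The displacement is comparable to a standard error when $\kappa\asymp n$, and it diverges when $\kappa/n\to\infty$ within the stated range.

## 4. REMARKS

Collinearity slows the Gibbs sampler but does not change its target. The examples show that for the MCMB it can change the answer, and that no polynomial increase in the chain length repairs this. The standardization of Kocherginsky et al. (2005) makes $\kappa=1$ and removes both failures. It therefore matters for validity as well as for speed. After standardization, (3) is of order $n^{-1/4}L^C$ for every polynomial length, so under (C1) and (C2) there is no need to keep the chain short.

We have not optimized the logarithmic factors. The argument does not cover censoring or error densities that depend on the covariates.

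## APPENDIX: THEORETICAL JUSTIFICATION

Assume (C1) and (C2), and put $\delta=n^{-1/4}$. Constants $c,C>0$ depend only on $p$, $C_0$, $f$, and $r$. We write $\tilde O(x)$ for a quantity of norm at most $L^Cx$ for large $n$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals, with density $\phi$ and distribution function $\Phi$. For a function $W$ on a given set, let

$$
[W]=\sup_{x,y}\frac{|W(x)-W(y)|}{|x-y|^{1/2}+\delta}.
$$

Define

$$
S(u)=n^{-1/2}\sum x_i\,\mathrm{sgn}(V_i'\theta-Y_i),\qquad R(u)=S(u)-u,\qquad H(u)=u'R(u)+\tfrac12|R(u)|^2.
$$

The density (1) is proportional to $\exp\{-|u|^2/2-H(u)\}$.

Let $a_j$ be the $j$th column of $G$, scaled to unit length. Updating $\theta_j$ moves $u$ along $a_j$, and (2) becomes $a_j'S(u)=\xi$, where $\xi$ is the right side divided by $(nM_{jj})^{1/2}$. The matrix $A=\sum_{j\le p}a_ja_j'$ has smallest eigenvalue $1/\kappa$. Extend $a_k$ periodically, and put

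$$
\Pi_k=I-a_ka_k',\qquad\Psi_{l,k}=\Pi_l\cdots\Pi_{k+1},\qquad\Psi_{k,k}=I.
$$

Time subscripts without parentheses count single updates. The *Gaussian chain* is $g_0=0$, $g_k=\Pi_kg_{k-1}+\zeta_ka_k$, with iid standard normal $\zeta_k$. Its transition operators are $P_kW(u)=EW(\Pi_ku+Za_k)$.

**Theorem A.1.** There are a constant $C$ and data events of probability tending to 1 on which the following holds. Let $K\le n^r$ and $\Delta_n\le1$. The MCMB (either version, with any nonanticipating choice of roots), the Gibbs sampler, and the Gaussian chain can be coupled so that, with conditional probability at least $1-1/n$, any two of them stay within $\Delta_n$ for $K$ iterations. If $\Delta_n\to0$ and $K/\kappa\to\infty$, then the MCMB sample mean and covariance matrix tend in probability to 0 and $I_p$.

The proof uses four lemmas. The first is a standard bound of the Bahadur–Kiefer type (see Kiefer 1967).

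**Lemma A.1.** With probability tending to 1, $\sup|R|+[R]=\tilde O(\delta)$ on $\{|u|\le5L\}$.

*Proof.* Let $S^0(y)$ be the function $S$ in the coordinate $y=2f(0)n^{1/2}G(\theta-\theta_0)$, and put $R^0(y)=S^0(y)-S^0(0)-y$. For $|y_1|,|y_2|\le7L$, the difference $R^0(y_1)-R^0(y_2)$ has mean $O(L^2\delta^2)$. Its random part is a sum of independent terms of size $O(\delta^2)$, with total variance $O(\delta^2|y_1-y_2|)$. Bernstein's inequality gives $[R^0]=\tilde O(\delta)$ on an $n^{-1/2}$-net.

Moving a distance $n^{-1/2}$ from a net point changes the $i$th term only if $\epsilon_i$ lies in a fixed interval of length $O(1/n)$. With probability tending to 1, there are $O(L)$ such terms at every net point. The bound therefore extends to the whole ball.

Since $S^0(0)=O_p(1)$, we have $y'S^0(y)>0$ on $|y|=L$ with probability tending to 1. By convexity of the absolute deviation criterion, the position $\hat y$ of $\hat\theta$ then satisfies $|\hat y|\le L$. Almost surely at most $p$ residuals vanish, so $S^0(\hat y)=O(\delta^2)$. The lemma follows from

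$$
R(u)=S^0(\hat y)+R^0(\hat y+u)-R^0(\hat y).\tag{A.1}
$$

We also obtain $\hat y=-S^0(0)+o_p(1)\Rightarrow N(0,I_p)$. ∎

From now on, expectations are conditional on data satisfying Lemma A.1 unless stated otherwise. Let $\chi:\mathbb R^p\to[0,1]$ be 1-Lipschitz, equal to 1 on $|u|\le4L$, and equal to 0 on $|u|\ge5L$. Define

$$
\rho(u)=\chi(u)R(u)\ \text{ for the MCMB},\qquad\rho(u)=\chi(u)H(u)u\ \text{ for the Gibbs sampler}.
$$

In both cases $\|\rho\|_\infty+[\rho]=\tilde O(\delta)$ on $\mathbb R^p$.

**Lemma A.2.** Consider an update of either chain along the line $b+sa$, where $a=a_k$, $b\perp a$, and $|b|\le2L$. The new state $b+\tau a$ can be coupled with a standard normal $\zeta$ so that, conditionally on $|\zeta|\le L$, the following hold.

(i) $\tau-\zeta=\tilde O(\delta)$.

(ii) For bounded measurable $W$, we have $|EW(\tau)-EW(Z)|\le\tilde O(\delta)[W]+2e^{-L^2/2}\|W\|_\infty$, where $[W]$ is computed on $[-2L,2L]$.

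(iii) $E(\tau-\zeta)=-Ea'\rho(b+Za)+\tilde O(\delta^2)$.

*Proof.* We begin with the MCMB. The bootstrap variable $\xi$ is a normalized sum of bounded, centered iid variables, with variance $1+O(1/n)$. Cramér's theorem gives

$$
\Pr(\pm\xi>x)=\{1-\Phi(x)\}\{1+O(L^3n^{-1/2})\},\qquad0\le x\le2L,
$$

with a constant depending only on the bound for the summands (see Chen, Fang, and Shao 2013). Quantile coupling thus gives $\xi=\zeta+\tilde O(\delta^2)$ for $|\zeta|\le L$. For the normal version take $\xi=\zeta$.

The function $a'S(b+sa)=s+q(s)$ is nondecreasing, and $\sup|q|+[q]=\tilde O(\delta)$ on $[-3L,3L]$. In particular, its jumps there are $\tilde O(\delta^2)$. Hence a root exists, and every root satisfies

$$
\tau+q(\tau)=\zeta+\tilde O(\delta^2).\tag{A.2}
$$

This proves (i). By monotonicity, for $|s|\le2L$,

$$
\Pr(\tau\le s)=\Phi\{s+q(s)\}+\tilde O(\delta^2)=\Phi(s)+\phi(s)q(s)+\tilde O(\delta^2).
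$$

Let $\nu$ be the law of $\tau$ minus that of $\zeta$. It follows that $\nu(I)=\tilde O(\delta\ell^{1/2})$ for half-open intervals $I\subset(-2L,2L]$ of length $\ell\ge\delta^2$.

We now use a dyadic argument of the kind introduced by Young (1936). Divide $(-2L,2L]$ into $2^i$ equal intervals, and let $W_i$ equal, on each of them, the value of $W$ at its right endpoint. Let $i^*$ be the largest integer with $2^{-i^*}\ge\delta^2$. Then $\int W_0\,d\nu=0$, and for $1\le i\le i^*$,

$$
\Big|\int(W_i-W_{i-1})\,d\nu\Big|\le2^i\,\tilde O(2^{-i/2})[W]\,\tilde O(\delta2^{-i/2})=\tilde O(\delta)[W].
$$

Also $\sup|W-W_{i^*}|=\tilde O(\delta)[W]$ and $i^*=O(L)$. Summing, and using $\Pr(|Z|>L)\le e^{-L^2/2}$, gives (ii). Part (iii) follows from (A.2) and (ii) with $W(s)=a'\rho(b+sa)$.

For the Gibbs sampler, monotonicity gives $|S(b+sa)|\ge3L-1$ when $|s|>3L$. Since $|b|\le2L$ and $\Omega$ has diameter $o(n^{1/2})$ on the $u$ scale, this part of the line has conditional mass at most $e^{-2L^2}$. On $|s|\le3L$ the conditional density is

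$$
\phi(s)\{1-H(b+sa)+E(\chi H)(b+Za)+\tilde O(\delta^2)\}.
$$

For $|s|\le L+1$, both tail probabilities are therefore $1+\tilde O(\delta)$ times the normal ones, and quantile coupling gives (i). The laws of $\tau$ and $\zeta$ differ by $\tilde O(\delta)$ in total variation, which gives (ii). Integrating $s$ against the density gives (iii), because $a'(b+sa)=s$. ∎

The next lemma collects known facts about products of projections (Gao 2015; Badea and Seifert 2016). We include proofs to show that the constants do not involve $\kappa$.

**Lemma A.3.** Let $\Psi$ be a product of $m\ge p$ consecutive $\Pi_k$, in increasing or decreasing order, and let $T$ be such a product with $m=p$. Then

$$
p^{-2}A\le I-\Psi'\Psi\le4mA,\qquad\|T^j(I-T)\|\le\frac{24p}{j+1}.\tag{A.3}
$$

In particular, $\|T\|^2\le1-1/(p^2\kappa)$.

*Proof.* Relabel the projections in the order applied. Put $y_0=y$, $y_i=\Pi_iy_{i-1}$, $d_i=y_{i-1}-y_i$, and $D=|y|^2-|y_m|^2=\sum|d_i|^2$. For $i\le p$ we have $|a_i'y|\le|y-y_i|\le(pD)^{1/2}$, which gives the lower bound. The upper bound follows from

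$$
D/2\le y'(y-y_m)=\sum y'd_i\le(m\,y'Ay)^{1/2}D^{1/2}.
$$

Now let $m=p$ and let $y$ be a complex unit vector. Since $d_i\perp y_i$,

$$
|1-\langle Ty,y\rangle|=\Big|\sum\langle d_i,y-y_i\rangle\Big|\le pD\le2p(1-|\langle Ty,y\rangle|).
$$

By Crouzeix (2007), the norm of a polynomial in $T$ is at most 12 times its maximum modulus on $\{\langle Ty,y\rangle:|y|=1\}$. Apply this to $z^j(1-z)$. ∎

Write $\rho_{l,k}(u)=E\{\rho(g_l)\mid g_k=u\}$, and let $\partial$ denote differentiation along $a_k$.

**Lemma A.4.** There are numbers $t_m\ge0$ with $\sum_{m=p}^Nt_m^2\le C\log(N+1)$ such that, for $m=l-k\ge2p$,

$$
\begin{aligned}
|\partial\rho_{l,k}(u)|&\le C\|\rho\|_\infty t_m,\\
|\rho_{l+1,k}(u)-\rho_{l,k}(u)|&\le C\|\rho\|_\infty(1+|u|)\,t_m,\\
|\partial(\rho_{l+1,k}-\rho_{l,k})(u)|&\le C\|\rho\|_\infty(1+|u|)\,\tilde t_m,
\end{aligned}
$$

where $\tilde t_m=t_m^2+t_{\lfloor m/2\rfloor}t_{\lceil m/2\rceil}$.

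*Proof.* Put $\Psi=\Psi_{l,k}$ and $a=a_{l+1}$. Given $g_k=u$, the vector $g=g_l$ is $N(\mu,\Gamma)$, with $\mu=\Psi u$ and $\Gamma=\Gamma_{l,k}=I-\Psi\Psi'$. For $l-k\ge p$, let $d=\Psi a_k$ and

$$
\alpha_{l,k}^2=a'(\Gamma^{-1}-I)a,\qquad\beta_{l,k}^2=d'\Gamma^{-1}d=a_k'\{(I-\Psi'\Psi)^{-1}-I\}a_k.
$$

Because $\Gamma\le I$, we have $|\Psi'a|\le\alpha_{l,k}$ and $|d|\le\beta_{l,k}$.

By (A.3), $\beta_{l,k}^2\le p^2a_k'A^{-1}a_k\le p^2$. Since $\Gamma_{l,k-1}=\Gamma+dd'$, we have $1+\beta_{l,k}^2=\det\Gamma_{l,k-1}/\det\Gamma_{l,k}$. We telescope these determinants, as in Lai and Wei (1982), and apply (A.3):

$$
\sum_{m=p}^N\beta_{l,l-m}^2\le C\sum_{m=p}^N\log(1+\beta_{l,l-m}^2)\le Cp\log\{4p^2(N+1)\}.
$$

Reversing the order of the projections gives the same bound for $\sum_m\alpha_{k+m,k}^2$. By periodicity, $t_m=\max_k\max(\alpha_{k+m,k},\beta_{k+m,k})$ has the stated sum of squares.

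The derivative $\partial$ of the log density of $g$ is $d'\Gamma^{-1}(g-\mu)$, which has variance $\beta_{l,k}^2$. This proves the first inequality.

Next solve Stein's equation $\partial_ah(x)-(a'x)h(x)=\rho(x)-P_{l+1}\rho(x)$ componentwise on each line parallel to $a$. The solution satisfies $\|h\|_\infty\le C\|\rho\|_\infty$ (Chen, Goldstein, and Shao 2011, lemma 2.4). Integration by parts gives

$$
\rho_{l+1,k}(u)-\rho_{l,k}(u)=E\{h(g)J\},\qquad J=a'g-a'\Gamma^{-1}(g-\mu).
$$

Here $EJ^2=(a'\mu)^2+a'(\Gamma^{-1}-2I+\Gamma)a\le(1+|u|^2)\alpha_{l,k}^2$, which proves the second inequality.

Differentiating under the integral gives

$$
\partial(\rho_{l+1,k}-\rho_{l,k})(u)=E\big[h(g)\{a'd+a'(\Gamma^{-1}-I)d+J\,d'\Gamma^{-1}(g-\mu)\}\big].
$$

By the Cauchy–Schwarz inequality, each of the last two terms in braces has absolute mean at most $(1+|u|)\alpha_{l,k}\beta_{l,k}$. With $j=k+\lfloor m/2\rfloor$, the first satisfies $|a'd|\le|\Psi_{l,j}'a|\,|\Psi_{j,k}a_k|\le\alpha_{l,j}\beta_{j,k}$. ∎

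*Proof of Theorem A.1.* Drive all three chains by the same $\zeta_k$. It suffices to compare $g_k$ with $u_k$, where $u_k$ is either of the other two chains. Except with probability $e^{-cL^2}$, we have $|\zeta_k|\le L$ and $|g_k|\le L$ for all $k\le pK$. We condition on the first of these events, which leaves the $\zeta_k$ independent. The operators $P_k$ and the functions $\rho_{l,k}$ keep their unconditioned definitions. Let $\sigma$ be the first $k$ with $|u_k|>2L$.

*Step 1: propagation of errors.* Fix $N\le pK$ and a unit vector $w$, and consider the event $\{\sigma\ge N\}$. Put $y_k=\Psi_{N,k}'w$ and $b_k=a_k'y_k$. Then $y_k-y_{k-1}=b_ka_k$ and $b_k^2=|y_k|^2-|y_{k-1}|^2$, so $\sum b_k^2\le1$. Moreover,

$$
w'(u_N-g_N)=\sum_{k\le N}b_k(\tau_k-\zeta_k).\tag{A.4}
$$

Let $k_0=\max(0,N-p\lceil p^2\kappa L^2\rceil)$. By Lemma A.3, $|b_k|\le e^{-L^2/2}$ for $1\le k\le k_0$, so these terms are negligible. The number of remaining terms is $\tilde O\{\min(K,\kappa)\}$.

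*Step 2: cancellation.* Define

$$
U_k=\sum_{l=k+1}^Nb_la_l'\rho_{l,k}.
$$

We claim that on $|u|\le3L$,

$$
U_k=\tilde O(\delta),\qquad[U_k]=\tilde O(\delta)\,\omega_k\ \text{ on segments parallel to }a_k,\tag{A.5}
$$

for deterministic numbers $\omega_k$ with $\sum_{k\le N}\omega_k^2=\tilde O(1)$.

Put $\bar b_i=\sum_{l=i+1}^{i+3p}|b_l|$, with $b_l=0$ for $l>N$. Working backward from $N$, group the terms of $U_k$ into blocks $j<l\le j+p$ for as long as $j\ge k+2p$. Fewer than $3p$ initial terms remain. Because $\|\Psi_{l,k}\|\le1$, we have $[\rho_{l,k}]\le[\rho]$. The initial terms therefore contribute $\tilde O(\delta)\bar b_k$ to both quantities in (A.5).

A block equals

$$
(y_{j+p}-y_j)'\rho_{j,k}+\sum_{l=j+1}^{j+p}b_la_l'\sum_{i=j}^{l-1}(\rho_{i+1,k}-\rho_{i,k}),
$$

and $|y_{j+p}-y_j|\le C/(N-j)$ by (A.3). Lemma A.4 now gives

$$
|U_k|\le\tilde O(\delta)\Big\{\bar b_k+\sum_{i=k+2p}^{N-1}\Big(\frac1{N-i}+\bar b_it_{i-k}\Big)\Big\}.
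$$

Since the segments have length $O(L)$, it also gives the second bound in (A.5), with

$$
\omega_k=\bar b_k+\sum_{i=k+2p}^{N-1}\Big(\frac{t_{i-k}}{N-i}+\bar b_i\tilde t_{i-k}\Big).
$$

Over indices up to $N$, the sequences $\bar b$ and $t$ have $\ell^2$ norm $\tilde O(1)$, whereas $\tilde t$ and $1/(N-i)$ have $\ell^1$ norm $\tilde O(1)$. The Cauchy–Schwarz inequality gives the bound for $U_k$. The convolution inequality $\|x*y\|_2\le\|x\|_2\|y\|_1$ gives the bound for $\sum\omega_k^2$. This proves the claim.

*Step 3: martingale decomposition.* By Lemma A.2(iii), the $k$th term of (A.4) has conditional mean

$$
-b_ka_k'P_k\rho(u_{k-1})+\tilde O(\delta^2)|b_k|
$$

given the past. Since $U_{k-1}=b_ka_k'P_k\rho+P_kU_k$ and $U_N=0$,

$$
\sum_{k=k_0+1}^Nb_ka_k'P_k\rho(u_{k-1})=U_{k_0}(u_{k_0})+\sum_{k=k_0+1}^N\{U_k(u_k)-P_kU_k(u_{k-1})\}.
$$

Apply Lemma A.2(ii) to $U_k$ on the line of the $k$th update. By (A.5), the term in braces has conditional mean $\tilde O(\delta^2)\omega_k+O(Ne^{-L^2/2})$, and it differs from this mean by $\tilde O(\delta)\omega_k$. Hence, on $\{\sigma\ge N\}$,

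$$
w'(u_N-g_N)=\mathcal M+\tilde O(\delta)+\tilde O(\delta^2)\sum_{k=k_0+1}^N(|b_k|+\omega_k).
$$

Here $\mathcal M$ is a sum of martingale differences, set to 0 for $k>\sigma$, of sizes $\tilde O(\delta)(|b_k|+\omega_k)$. Azuma's inequality gives $\mathcal M=\tilde O(\delta)$ except with probability $e^{-L^2}$. By the Cauchy–Schwarz inequality, the last sum is $\tilde O\{\min(K,\kappa)^{1/2}\}$.

A union bound over $N$ and the $p$ coordinate vectors $w$ gives $|u_N-g_N|\le\Delta_n/2$ for all $N\le\min(\sigma,pK)$. Since $|g_N|\le L$ and $\Delta_n\le1$, this forces $\sigma>pK$ and proves the coupling statement.

Finally, with $T=\Psi_{p,0}$, the vector $g_{(k)}$ has mean 0 and covariance matrix $I-T^k(T^k)'$, and the covariances at lag $j$ have norm at most $\|T\|^j$. By Lemma A.3, the first two sample moments of the Gaussian chain tend to 0 and $I_p$ when $K/\kappa\to\infty$. The coupling transfers this to the MCMB. ∎

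**Theorem A.2.** If $\kappa L^6\le K\le n^r$, then the sample mean of the Gibbs sampler is $O_p\{L^C\delta+(\kappa/K)^{1/2}\}$, and its sample covariance matrix tends to $I_p$ in probability.

*Proof.* We use the comparison with a Gaussian target, in the spirit of Amit (1991). Let $\tilde\pi\propto\exp(-|u|^2/2-\chi H)$ on $\mathbb R^p$. By the tail bound in the proof of Lemma A.2, the Gibbs updates for $\pi$ and $\tilde\pi$ from a point with $|u|\le2L$ can be made to agree except with probability $e^{-L^2}$. It suffices to treat the chain for $\tilde\pi$ and to show that it stays in this ball.

On Hermite polynomials of degree $m\ge1$, the operator $P_j$ acts as $\Pi_j^{\otimes m}\le\Pi_j\otimes I\otimes\cdots\otimes I$. Under $N(0,I_p)$ we therefore have

$$
\sum_{j\le p}E\,\mathrm{var}(W\mid\Pi_ju)\ge\kappa^{-1}\mathrm{var}(W).
$$

Each variance term is a minimum mean squared error, and $\tilde\pi$ has density $1+\tilde O(\delta)$ relative to $N(0,I_p)$. The inequality thus holds under $\tilde\pi$ with $2\kappa$ in place of $\kappa$. The proof of the lower bound in (A.3) applies to orthogonal projections in $L^2(\tilde\pi)$. Hence one iteration contracts centered functions by the factor $\{1-1/(2p^2\kappa)\}^{1/2}$.

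The first $p$ updates have joint density $1+o(1)$ times that for the Gaussian chain, and $\Gamma_{p,0}\ge I/(p^2\kappa)$. After the first iteration, and hence at all later times, the state has density at most $2(p^2\kappa)^{p/2}$ relative to $\tilde\pi$. This bound is polynomial in $n$. Consequently the chain stays in $|u|\le2L$ with probability tending to 1, and it is within $o(1)$ of stationarity in total variation after $\lceil\kappa L^2\rceil$ iterations.

Those initial iterations contribute $O(\kappa L^3/K)$ to the sample mean and $O(\kappa L^4/K)$ to the second moments. At stationarity, the average of $W$ has variance at most $C\kappa\,\mathrm{var}(W)/K$. The result follows because $\tilde\pi$ has mean $\tilde O(\delta)$ and covariance matrix $I_p+o(1)$. ∎

**Theorem A.3.** Consider design (4) with bootstrap sums and the midpoint rule. If $\kappa/(nL^2)\to\infty$ and $K\le n^r$, then (5) holds. The coverage of the MCMB Wald interval for the slope, at any fixed level, tends to 0.

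*Proof.* Take $x_i=(1,w_i)'$ and $u=(s,v)'$. The update directions are $(1,0)'$ and $(1,\lambda)'$, and $\lambda Ln^{1/2}\to0$. The vectors $x_i\,\mathrm{sgn}(V_i'\hat\theta-Y_i)$ take each value in $\{-1,1\}^2$ exactly $n/4$ times. The two equations in an iteration are therefore

$$
n^{1/2}S_1=B_1,\qquad n^{1/2}(S_1+\lambda S_2)=B_2+\lambda B_3,
$$

where $B_1,B_2,B_3$ are independent sums of $n$ random signs. Condition on all these sums being at most $Ln^{1/2}$ in absolute value. This event has probability tending to 1 and leaves them iid.

Fix $|v|\le L$. Let $X_1(v)\le\dots\le X_n(v)$ be the values of $s$ at which the residuals vanish. Each is 1-Lipschitz in $v$, and by Lemma A.1,

$$
X_j(v)=(2j-n)n^{-1/2}+\tilde O(\delta)\qquad\text{for }|2j-n|\le2Ln^{1/2}.\tag{A.6}
$$

Put $j_i=(n+B_i)/2$. The first update gives $s=\{X_{j_1}(v)+X_{j_1+1}(v)\}/2$. The second moves to $(s+t,v+\lambda t)$, where $t=n^{-1/2}(B_2-B_1)+o(1)$ by Lemma A.1.

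Near this root, $\lambda|n^{1/2}S_2-B_3|<1$. Both $B_2$ and the one-sided limits of $n^{1/2}S_1$ are even integers. Hence $t$ lies in the interval $[t_-,t_+]$ of roots of $n^{1/2}S_1=B_2$ on this line. By the Lipschitz property,

$$
t_-=X_{j_2}(v)-s+O(\lambda L),\qquad t_+=X_{j_2+1}(v)-s+O(\lambda L).
$$

In the interior of this interval, $S_2$ is a constant $v+o(1)$ that does not depend on $B_3$. The chosen root is $t_-$, $t_+$, or the midpoint according as $n^{1/2}S_2$ is greater than, less than, or equal to $B_3$. Averaging over $B_3$ gives

$$
E(t\mid B_1,B_2)=\frac{t_-+t_+}2-\frac{t_+-t_-}2\{2\Phi(v)-1+o(1)\}.
$$

The first term has mean $O(\lambda L)=o(n^{-1/2})$, because $j_1$ and $j_2$ have the same law. The probability function of $j_2$ is unimodal with maximum $O(n^{-1/2})$. Summation by parts in (A.6) thus gives $E\{X_{j_2+1}(v)-X_{j_2}(v)\}=\{2+o(1)\}n^{-1/2}$. Uniformly in $|v|\le L$, we obtain

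$$
E(\lambda t)=-\lambda n^{-1/2}\{2\Phi(v)-1+o(1)\},\qquad E(\lambda t)^2=O(\lambda^2)=o(\lambda n^{-1/2}),
$$

and $|\lambda t|=o(1)$.

Let $F(v)=\cosh(rv)-1$. Since $\sinh(rv)\{2\Phi(v)-1\}\ge cF(v)$, Taylor's formula gives

$$
EF(v+\lambda t)\le(1-c\lambda n^{-1/2})F(v)+o(\lambda n^{-1/2}).
$$

Starting from $v_{(0)}=0$, induction shows that

$$
E\{F(v_{(k)});\ |v_{(i)}|\le L\text{ for all }i<k\}=o(1)
$$

uniformly in $k$. The probability of a first exit from $[-L,L]$ at time $k$ is therefore $o(1)/F(L)=o(n^{-r})$. So no exit occurs by time $K$ with probability tending to 1, and (5) follows from $F(v)\ge v^2/2$.

On the $v$ scale the Wald interval shrinks to the point 0, whether it is centered at $\hat\theta$ or at the chain mean. The position of the true slope is asymptotically $N(0,1)$, so the coverage tends to 0. ∎

**Theorem A.4.** Consider design (6) with the normal version of the MCMB. If $n^{1/2+\eta}\le\kappa\le nL$ for a fixed $\eta>0$ and $nL^8\le K\le n^r$, then (7) holds under the joint law of the data and the chain, and $Q$ has no atoms.

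*Proof.* The statement for the Gibbs sampler follows from Theorem A.2. For the MCMB, take $x_i$ to be $3^{1/2}$ times the vector of group indicators. The $j$th component of $S$ then depends only on the $j$th coordinate, and we write it as $S_j(x)=x+R_j(x)$. The update directions are $(1,0,0)'$, $(0,1,0)'$, and $(1,1,\lambda)'$, with $\lambda\le\delta$ for large $n$.

Condition on all normal draws lying in $[-L,L]$. In Gaussian integrals, set $R_j=0$ outside $[-5L,5L]$. The resulting truncation errors are $O(e^{-cL^2})$ and are absorbed below.

*Step 1: the drift.* The first two updates produce independent roots $\mu_j$ of $S_j=\zeta_j$, regardless of the past. The third replaces $v$ by $v+\lambda t$, where $t$ is a root of

$$
S_1(\mu_1+t)+S_2(\mu_2+t)+\lambda S_3(v+\lambda t)=(2+\lambda^2)^{1/2}\zeta_3.
$$

Let $t_0(\zeta_3)$ be the root for $\lambda=0$, and put $\gamma_n=Et_0(\zeta_3)$. This number depends only on the data in the first two groups. The function $t_0$ is nondecreasing, and for $|z|\le L+1$,

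$$
t_0(z)=z/\sqrt2-(\mu_1+\mu_2)/2+\tilde O(\delta).
$$

For $|v|\le L$, monotonicity places $t$ between the two values $t_0\{\zeta_3-\lambda v/\sqrt2\pm\tilde O(\lambda\delta)\}$. Shifting $\zeta_3$ by $x$, with $|x|\le1$, changes its law by $O(|x|)$ in total variation. It therefore changes $Et_0$ by $x/\sqrt2+\tilde O(\delta)|x|$. Hence

$$
Et=\gamma_n-\lambda v/2+\tilde O(\lambda\delta).\tag{A.7}
$$

*Step 2: expansion of $\gamma_n$.* A root $\tau$ of a monotone equation $x+q(x)=\zeta$, with $q=\tilde O(\delta)$, satisfies

$$
E\tau=-\int[\Phi\{x+q(x)\}-\Phi(x)]\,dx=-Eq(Z)+\tfrac12E\{Zq(Z)^2\}+\tilde O(\delta^3).\tag{A.8}
$$

Put $d=(\mu_1-\mu_2)/\sqrt2$ and

$$
R_\pm(x,d)=R_1\{(x+d)/\sqrt2\}\pm R_2\{(x-d)/\sqrt2\}.
$$

Then $x=(\mu_1+\mu_2+2t_0)/\sqrt2$ is a root of $x+R_+(x,d)/\sqrt2=\zeta_3$. By (A.8),

$$
E(t_0\mid\mu_1,\mu_2)=-\frac{\mu_1+\mu_2}2-\Lambda(d)+\frac{E_Z\{ZR_+(Z,d)^2\}}{4\sqrt2}+\tilde O(\delta^3),\tag{A.9}
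$$

where $\Lambda(d)=E_ZR_+(Z,d)/2$. The function $\Lambda$ is a Gaussian convolution. Its derivative is $E_Z\{ZR_-(Z,d)\}/2$, and its second derivative is $\tilde O(\delta)$.

By (A.2) and Lemma A.1, $\mu_j=\zeta_j-R_j(\zeta_j)+\tilde O(\delta^{3/2})$. With $Z_1=(\zeta_1+\zeta_2)/\sqrt2$ and $Z_2=(\zeta_1-\zeta_2)/\sqrt2$, this gives

$$
d=Z_2-R_-(Z_1,Z_2)/\sqrt2+\tilde O(\delta^{3/2}).
$$

In (A.9), expand $\Lambda$ about $Z_2$ and replace $d$ by $Z_2$ in the quadratic term. Both errors are $\tilde O(\delta^{5/2})$. Now take expectations, using (A.8) for $E\mu_j$. The linear terms cancel, because $E\Lambda(Z_2)=\{ER_1(Z)+ER_2(Z)\}/2$. We obtain $\gamma_n=\mathcal Q(R_1,R_2)+\tilde O(\delta^{5/2})$, where

$$
\begin{aligned}
\mathcal Q(R_1,R_2)={}&-\tfrac14E[Z\{R_1(Z)^2+R_2(Z)^2\}]+\frac{E\{ZR_+(Z,Z_2)^2\}}{4\sqrt2}\\
&+\frac{E\{ZR_-(Z,Z_2)R_-(Z_1,Z_2)\}}{2\sqrt2}.
\end{aligned}
$$

*Step 3: the limit of $n^{1/2}\gamma_n$.* In this step the data are random. By the Cauchy–Schwarz inequality, $\mathcal Q$ is a continuous quadratic form on pairs of functions in $L^2\{(1+x^2)\phi(x)\,dx\}$.

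The processes $n^{1/4}R_j^0$ from the proof of Lemma A.1 are, up to $o(1)$, normalized local empirical processes. On compact sets they converge to independent two-sided Brownian motions $W_j$ with variance $2\sqrt3\,|x|$ at $x$ (cf. Kiefer 1967). The convergence is joint with that of $S^0(0)$. The limits are independent, because the covariances with $S^0(0)$ are $O(n^{-1/4})$. Brownian increments are stationary, so by (A.1) the processes $n^{1/4}R_j$ have the same limiting law.

The bound $n^{1/2}E\{R_j^0(y)^2\}\le C(1+|y|)$ for $|y|\le7L$, together with tightness of $\hat y$, controls the tails in the weighted $L^2$ norm. Therefore

$$
n^{1/2}\gamma_n\Rightarrow Q=\mathcal Q(W_1,W_2).
$$

To see that $Q$ is nondegenerate, take $R_2=0$ and let $R_1$ be a tent function of height 1 on $[1,1+h]$. The first two terms of $\mathcal Q$ sum to $-E\{ZR_1(Z)^2\}/8\le-ch$ for small $h$. The third is $O(h^2)$, because the two arguments of $R_1$ have a nonsingular joint normal law. So $\mathcal Q$ does not vanish identically on the support of $(W_1,W_2)$. Diagonalization represents $Q$ as a weighted sum of independent $\chi_1^2$ variables with at least one nonzero weight. Hence $Q$ has no atoms.

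*Step 4: the sample mean.* By (A.7), as long as $|v_{(k)}|\le L$,

$$
v_{(k+1)}=(1-\lambda^2/2)v_{(k)}+\lambda\gamma_n+\tilde O(\lambda^2\delta)+\lambda D_{k+1},
$$

where the $D_k$ are martingale differences of size $O(L)$ and conditional variance $O(1)$. Solve this recursion up to the first exit from $[-L,L]$. The drift contributes at most $2|\gamma_n|/\lambda+\tilde O(\delta)=O_p(L^{1/2})$. The martingale sum has conditional variance $O(1)$ and increments $O(\lambda L)$. By Bernstein's inequality for martingales, it exceeds $L/2$ in absolute value with probability at most $2e^{-cL^2}$ at each time. Thus no exit occurs by time $K$ with probability tending to 1.

Summing the recursion gives

$$
\bar v^{\rm M}=\frac{2\gamma_n}{\lambda}+\tilde O(\delta)+O\Big(\frac{L}{K\lambda^2}\Big)+O_p\Big(\frac1{\lambda K^{1/2}}\Big).
$$

Since $\kappa\sim4/\lambda^2$, the assumptions on $\kappa$ and $K$ imply $(n/\kappa)^{1/2}\bar v^{\rm M}=n^{1/2}\gamma_n+o_p(1)$. This proves (7). ∎
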